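\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\proof}{\noindent {\bf Proof:\ \ }}
\newcommand{\qed}{\mbox{$\Box$}}
\newcommand{\tile}[4]{\mbox{\fbox{\scriptsize
$\begin{array}{@{}c@{\ }c@{\ }c@{}} & #1 & \\ #4 & & #2 \\ & #3 & \end{array}$}}}

\begin{document}

\title{TETRAVEX with four labels is NEXP-complete\\
when the tile counts are given in binary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

A {\sc Tetravex} puzzle consists of $n^2$ square tiles with a label on
each side. The player must arrange them, without rotation, on an $n$ by
$n$ board so that touching sides agree. Takenaga and Walsh \cite{tw}
proved that deciding whether this can be done is NP-complete. The number
of labels in their reduction grows with the input, and they asked what
happens when it is a constant. With constantly many labels there are two
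natural ways to present a puzzle. The {\em list form}, which is theirs,
writes out all $n^2$ tiles. The {\em inventory form} says in binary how
many tiles there are of each type.

We prove that the inventory form is NEXP-complete with four labels. This
also answers the question about the list form. For any fixed number
$k\geq 4$ of labels, the list form is NP-complete iff P${}={}$NP, but it
is in P iff E${}={}$NE. (E and NE are deterministic and nondeterministic
time $2^{O(|x|)}$ on input $x$.) So, unless E${}={}$NE, it is neither
easy nor NP-complete. Finally, we show that the inventory form is NP-hard
with three labels, and NP-hard under randomized reductions with two.

Earlier hardness results for edge matching on rectangular boards use
unboundedly many labels. These include the results for puzzles with
rotation \cite{dd}, for boards with two rows \cite{efw}, and for
approximation on one row with rotation \cite{b17}. When the number of
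rows and the number of labels are both constant, the list form is
polynomial \cite{b20}. The closest work is by Aichholzer et al.\
\cite{two}, who study the inventory form with two labels and rotation.
They solve most cases in polynomial or pseudo-polynomial time, point to
connections with factoring, and observe that unary inputs are too sparse
to be NP-hard unless the polynomial hierarchy collapses. For tiles in
unlimited supply, Gottesman and Irani \cite{gi} give a fixed tile set for
which tiling a square with prescribed corners is NEXP-complete when the
side is in binary. Their tiles carry the states of Turing machines. Four
labels leave no room for this, so we put the machine into the binary
digits of the tile counts. We recover those digits with the binary
counter familiar from self-assembly \cite{rw}, and represent symbols by
distances, in the spirit of Ollinger's encoding of tile sets by the
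shapes of a few polyominoes \cite{oll}.

\begin{theorem}\label{main}
{\sc Tetravex} in inventory form is NEXP-complete with four labels, even
for a fixed set of 19 tile types. Moreover, every language in NE has a
polynomial time many-one reduction to this problem which maps an input
$x$ to a board of side $2^{O(|x|)}$.
\end{theorem}
\proof
We can guess a tiling and check it in time polynomial in $n$, so the
problem is in NE. Every language in NEXP reduces to one in NE by padding.
It is therefore enough to give the reduction for a fixed language $L$ in
NE. We first turn $x$ into a question about arrays over a large alphabet,
in which the number of occurrences of each horizontal pair of symbols is
prescribed. We then describe the tiles, build a tiling from an array,
count the tiles it uses, and show that any tiling with these counts gives
back an array.

\medskip\noindent{\em The array.}
Suppose we have an alphabet with a set of allowed horizontal pairs and a
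set of allowed vertical pairs. Call an array {\em valid} if all its
adjacent pairs are allowed. Let $X$ be the integer with binary expansion
$10x$. There are a constant $e$ and a nondeterministic one-tape machine
which, given $X$ in unary, uses at most $X^e$ cells, has an infinite run
if $x\in L$, and otherwise always halts within $X^e$ steps. Put
$T=X^e+X+4$. We use the standard encoding of runs by tilings \cite{veb},
in which a symbol records one cell before and after one step, together
with any movement of the head across its sides. It gives a finite
alphabet and allowed pairs, depending only on $L$, with the following
properties. There are five {\em initial} symbols
$\langle,\mathtt{q},\mathtt{a},\mathtt{b},\rangle$. They may not stand
below any symbol, and the only horizontal pairs containing them are
$\langle\mathtt{q}$, $\mathtt{qa}$, $\mathtt{aa}$, $\mathtt{ab}$,
$\mathtt{bb}$ and $\mathtt{b}\rangle$. A valid $T$ by $T$ array with
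first row
$$\langle\,\mathtt{q}\,\mathtt{a}^X\,\mathtt{b}^{T-X-3}\,\rangle$$
exists iff $x\in L$. We call such an array a {\em tableau}. Each of its
other rows starts with a border symbol $\vdash$ and ends with a border
symbol $\dashv$.

We do not know how often each pair occurs in a tableau, so we add storage
for unused pairs. Let $\Gamma$ be the set of non-initial symbols and $H$
the set of allowed horizontal pairs over $\Gamma$. Take new symbols
$\sigma,\diamond,*$. For every $s\in\Gamma$, also allow the pairs
\begin{align*}
\mbox{(left, right):}\quad & (\sigma,\diamond),\ (\diamond,\diamond),\
(\sigma,*),\ (*,*),\ (*,s),\ (s,*),\\
\mbox{(upper, lower):}\quad & (\vdash,\sigma),\ (\sigma,\sigma),\
(s,\diamond),\ (\diamond,s),\ (*,\diamond),\ (\diamond,*).
\end{align*}
Put $S=(T-1)^2$. Given a tableau, we form a collection of {\em items}.
A pair $(s,t)\in H$ which occurs $r$ times in the tableau contributes
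$S-r$ items $st$. Each entry $s$ outside the first row and the two border
columns contributes one item $s$. There are
$G=(|H|-1)S+(T-1)(T-2)$ items. Below the tableau we put $G+1$ rows
$\sigma\diamond\cdots\diamond$, alternating with $G$ rows
$\sigma * u * \cdots *$, one for each item $u$. The result is valid, and
its horizontal pair counts do not depend on the tableau. Indeed, the
first row is known, and each pair in $H$ occurs $S$ times. If $d^+(s)$
pairs of $H$ start with $s$ and $d^-(s)$ end with $s$, then $(*,s)$
occurs $Sd^+(s)$ times and $(s,*)$ occurs $Sd^-(s)$ times, except that we
subtract $T-1$ for $(*,\vdash)$ and for $(\dashv,*)$. The pairs
$(\sigma,*)$, $(\sigma,\diamond)$ and $(\diamond,\diamond)$ occur $G$,
$G+1$ and $(G+1)(T-2)$ times. All remaining pairs are $(*,*)$.

Conversely, take any valid array with these dimensions and counts. The
$T-1$ pairs of initial symbols must fill the first row, and their order
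is forced. The symbol $\sigma$ can only be in the first column and can
only have $\sigma$ below it, so it starts exactly the last $2G+1$ rows.
The $G+1$ rows starting $\sigma\diamond$ use up every pair containing
$\diamond$. Thus the first $T$ rows contain no $\diamond$. They contain
no $*$ either, as this needs $\diamond$ above it. So they form a tableau.

We next make adjacent symbols distinct. Replace every entry $s$ by two
entries $s^{\lambda}s^{\rho}$. Give the first row the subscript 1, and
replace every other row by two copies, with subscripts 0 and then 1. Let
$\Sigma_r$ be the set of symbols with subscript $r$. The allowed
horizontal pairs are now $(s^\lambda_r,s^\rho_r)$ for every $s$, and
$(s^\rho_r,t^\lambda_r)$ for every old horizontal pair $(s,t)$. The
allowed vertical pairs, for $\tau\in\{\lambda,\rho\}$, are
$(s^\tau_0,s^\tau_1)$ for every $s$, and $(s^\tau_1,t^\tau_0)$ for every
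old vertical pair $(s,t)$. The new array has $N=2(T+2G)+1$ rows and
$M+1=2T$ columns. The number $\mu(p)$ of occurrences of each horizontal
pair $p$ can be computed from the old pair counts, the old first row and
the old first column, all of which are known.

Call a valid $N$ by $M+1$ array {\em good} if row $j$ is over
$\Sigma_{j \bmod 2}$ and each horizontal pair $p$ occurs $\mu(p)$ times.
In a good array the two kinds of horizontal pair alternate along each
row. There are $NT$ pairs of the first kind, so every row starts with
one. The odd rows then give a valid array with the old counts. Hence
\begin{equation}\label{good}
x\in L \quad\mbox{iff}\quad \mbox{there is a good array.}
\end{equation}
If $x\in L$, there is a good array whose last row we know, namely the
doubled form of $\sigma\diamond\cdots\diamond$.

\medskip\noindent{\em The distances.}
Give the symbols $s\in\Sigma_0\cup\Sigma_1$ distinct powers of four
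$g(s)$, and let $\gamma$ be the largest. Looking at the smallest power
with a nonzero coefficient shows that
\begin{equation}\label{indep}
\sum_s \epsilon_s g(s)=0 \mbox{ with integers } |\epsilon_s|\leq 3
\quad\mbox{only if every } \epsilon_s=0 .
\end{equation}
Put $B=N(M+1)$, let $\ell$ be least with $2^{\ell-1}>B$, and put
$w=\gamma\ell$. We encode an allowed horizontal pair $(s,t)$ and an
allowed vertical pair $(s,u)$ by
$$c(s,t)=9w+\ell\,(g(t)-g(s)), \qquad a(s,u)=4w+\ell\,(g(u)-g(s)).$$
The two symbols of a pair are always different, so by (\ref{indep})
different pairs have different codes. Let $C_r$ and $A_r$ be the sets of
horizontal and vertical codes with $s\in\Sigma_r$. Then $C_r$ lies in the
open interval $(8w,10w)$ and $A_r$ lies in $(3w,5w)$. Define
$$Z_r=A_r\cup C_r\cup\{21w\},\qquad h_r=\sum_{d\in Z_r}2^{d-1},\qquad
h=2^{21w-1}.$$
Thus $h\leq h_r<h+2^{10w}$, and $\lfloor h_r/2^{d-1}\rfloor$ is odd iff
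$d\in Z_r$. For $d\in Z_r$ we write
$\omega(d)=\lfloor h_r/2^{d-1}\rfloor$. This is unambiguous, as $Z_0$ and
$Z_1$ share only $21w$, where both values are 1. From now on the
subscripts of $\Sigma$, $A$, $C$, $Z$ and $h$ are read modulo 2. Put
$m=(N+1)/2$. The side of the board is
$$n=m(h_0+h_1)+N.$$
Since $\gamma$ is a constant and $\ell=O(|x|)$, we have $n=2^{O(|x|)}$.

\medskip\noindent{\em The tiles.}
The tiles fall into four groups. The six {\em control} tiles are those
with 3 on the left:
$$\underbrace{\tile{1}{3}{1}{3}\ \ \tile{2}{3}{2}{3}}_{\rm parity}\qquad
\underbrace{\tile{1}{2}{2}{3}\ \ \tile{2}{2}{1}{3}}_{\rm switch}\qquad
\underbrace{\tile{0}{0}{3}{3}}_{\rm stop}\qquad
\underbrace{\tile{3}{3}{3}{3}}_{\rm pass}$$
Their job is to cut the board into layers whose heights alternate between
$h_0$ and $h_1$. The four {\em adder} tiles are:
$$\tile{0}{0}{0}{0}\ \ \tile{1}{0}{1}{0}\ \
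\tile{0}{0}{1}{1}\ \ \tile{1}{1}{0}{1}$$
Call a label 1 on a left or right side a {\em carry}. A column of adder
tiles which has 0 at the top and receives $q$ carries from the left has
$q \bmod 2$ at the bottom, and sends $\lfloor q/2\rfloor$ carries to the
right. The four {\em wall} tiles are:
$$\tile{2}{1}{2}{0}\ \ \tile{3}{1}{3}{0}\ \
\tile{2}{1}{3}{1}\ \ \tile{3}{1}{2}{1}$$
A {\em wall} is a column of these running through a layer. It sends a
carry to the right in every row. If it has 2 at the top, then it has 3 at
the bottom iff it receives an odd number of carries. Finally, five
{\em reset} tiles make up the rows between layers:
$$\tile{0}{2}{0}{2}\ \ \tile{1}{2}{0}{2}\qquad
\underbrace{\tile{1}{2}{2}{2}}_{\rm birth}\qquad
\underbrace{\tile{2}{2}{0}{2}\ \ \tile{3}{2}{0}{2}}_{\rm death}$$
Consider a layer of height $h_j$ whose adder columns start with 0. A
column at distance $d$ from the nearest wall on its left receives
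\begin{equation}\label{carry}
\lfloor h_j/2^{d-1}\rfloor \mbox{ carries, and this number is odd iff }
d\in Z_j .
\end{equation}
This will test both the distance between neighbouring walls and the
distance from a wall to one born in the next layer.

\medskip\noindent{\em The intended tiling.}
Suppose $x\in L$. Take a good array with the known last row, and let
$t_{ij}$ be entry $i$ of row $j$, for $0\leq i\leq M$ and
$1\leq j\leq N$. Divide the board from the top into layers $0,\ldots,N$,
separated by $N$ single rows, where layer $j$ has height $h_j$. Row $i$
of a layer starts with a parity tile, $i-1$ pass tiles and a stop tile.
The parity tile has 1 at the top in even layers and 2 in odd layers.
Layer 0 has no walls. Layer $j\geq1$ has walls in the columns
$$y(i,j)=2h+9wi+4wj+\ell g(t_{ij}),\qquad 0\leq i\leq M .$$
These lie to the right of the control tiles. They are also more than
$21w$ columns from the right edge, since $y(i,j)+21w\leq 2h+35wB\leq
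3h<n$. The rest of each layer is filled with adder tiles. Walls start
with 2 and adder columns with 0, except that the columns $y(i,1)$ of
layer 0 hold a 1 from top to bottom.

Neighbouring walls in layer $j$ are $c(t_{ij},t_{i+1,j})$ apart, whilst
$y(i,j+1)-y(i,j)$ is the smaller number $a(t_{ij},t_{i,j+1})\in Z_j$. By
(\ref{carry}), column $y(i,j+1)$ therefore has 1 at the bottom of layer
$j$. So we can fill the row above each layer $j\geq1$ with a switch tile,
birth tiles in the columns $y(i,j)$, and reset tiles with 0 at the bottom
elsewhere. This completes the tiling.

\medskip\noindent{\em The inventory.}
We can count the tiles of each type without knowing the array. Call the
distance between neighbouring walls of a layer a {\em gap}. The tiles
after one wall, up to and including the next, are determined by the gap
$c(p)$, and this gap occurs $\mu(p)$ times. The first wall of a layer and
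the $21w$ columns after its last wall depend only on the parity of the
layer. At distance $d$ from the nearest wall on the left, the tile in row
$q+1$ of the layer receives a carry iff $2^{d-1}$ divides $q+1$, and its
top label is given by the parity of $\lfloor q/2^{d-1}\rfloor$. So the
tiles in each such column are counted by a few arithmetic operations.
Layer 0 has $(M+1)h_0$ copies of the second adder tile, and all other
adder tiles are labelled just 0. The reset tiles are determined by the
$B$ births and by how often each label occurs at the bottom of layers
$0,\ldots,N-1$. We get this from $\mu$ by removing the pairs of the known
last row.

The reduction carries out this calculation, in time polynomial in $|x|$,
and outputs the result. We will use the following properties of this
inventory.
\begin{enumerate}
\item[(a)] There are $n-N$ stop tiles. There are $mh_0$ parity tiles with
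1 at the top and $mh_1$ with 2 at the top. There are $m$ switch tiles
with 1 at the top and $m-1$ with 2 at the top.
\item[(b)] There are $m\binom{h_0}{2}+m\binom{h_1}{2}$ pass tiles.
\item[(c)] There are $B$ birth tiles, $B-(M+1)+\sum_{j=0}^{N-1}h_j$ death
tiles, and fewer than $B(h+2^{10w})<(B+1)h$ wall tiles.
\item[(d)] There are $\sum_p\mu(p)\,\omega(c(p))$ wall tiles with 1 on
the left. Among them, those with 2 at the top outnumber those with 3 at
the top by $NM$.
\end{enumerate}
If the calculation does not give $n^2$ tiles, with nonnegative counts
having these properties, then $x\notin L$ and we output a fixed
unsolvable puzzle instead. We have seen that the puzzle is solvable when
$x\in L$. For the converse, take any tiling with this inventory. By
(\ref{good}), it is enough to find a good array.

\medskip\noindent{\em The layers are forced.}
Only parity and pass tiles have 3 on the right, and they also have 3 on
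the left. So a row contains at most one stop or switch tile, and only
parity and pass tiles can precede it. By (a) there are $n$ stop and
switch tiles, so each row has exactly one. The $N$ rows with a switch
continue to the right edge with reset tiles. The other rows continue with
adder and wall tiles. They form layers $0,\ldots,N$, of some heights
$n_j\geq0$ with sum $m(h_0+h_1)$.

A stop tile has 0 at the top, and no control tile has 0 at the bottom.
Hence the stop tiles move strictly to the right as we go down a layer,
and each has only pass tiles beneath it within its layer. This accounts
for $\sum_j\binom{n_j}{2}$ pass tiles.

The first column consists of control tiles, so its top and bottom labels
lie either all in $\{0,3\}$ or all in $\{1,2\}$. Suppose the former. Then
only its first tile can be a stop, and its $n-n_0$ tiles below layer 0
are pass tiles which we have not yet accounted for. With
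$\kappa=(h_0+h_1)/2$, the inequality
$\sum_j\binom{n_j}{2}+n-n_0\leq m\binom{h_0}{2}+m\binom{h_1}{2}$ from (b)
becomes
$$\frac12\sum_j(n_j-\kappa)^2+n-n_0\ \leq\ \frac m4\,(h_0-h_1)^2 .$$
As $\frac12(n_0-\kappa)^2-(n_0-\kappa)\geq-\frac12$, the left side is at
least $n-\kappa-\frac12>mh$. This is impossible, since
$(h_0-h_1)^2<2^{20w}\leq h$.

Every row of every layer therefore starts with a parity tile. This uses
all the parity tiles, so each of the other rows starts with its switch.
The label in the first column thus alternates from layer to layer, and
the numbers of switch tiles show that it is 1 in layer 0. By (a), the $m$
even layers have total height $mh_0$ and the $m$ odd layers have total
height $mh_1$. Since $\binom{q}{2}$ is strictly convex in $q$, (b) now
forces $n_j=h_j$ for all $j$ and leaves no further pass tiles. So the
control tiles are exactly where we intended.

\medskip\noindent{\em The gaps are forced.}
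In layer $j$, each of the columns $2,\ldots,h_j+1$ contains a stop tile,
so only adder tiles can lie above that tile. No carries arise in these
columns, and they all end with 3. Each column further right is either a
wall or consists of adder tiles. Let $B_j$ be the number of walls in
layer $j$. For $j\geq 1$, the walls are the columns below birth tiles and
start with 2, and the adder columns start with 0. So
$B_1+\cdots+B_N=B$. Every wall has at least $h$ tiles, so (c) gives
$B_0=0$. The death tiles lie exactly below the walls and the columns
$2,\ldots,h_j+1$ of the layers $j<N$. Hence (c) also gives $B_N=M+1$.

Let $1\leq j<N$. A wall of layer $j+1$ is born below an adder column of
layer $j$ which ends with 1. That column has received a carry, so there
is a wall to its left. Call the nearest such wall the {\em parent} of the
new wall. By (\ref{carry}), the distance from parent to child is in
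$Z_j$. As $B_N>0$, it follows that each of the layers $1,\ldots,N$ has a
wall.

The first wall in each of these layers receives no carry and ends with 2.
By (d), exactly $NM=B-N$ walls end with 3, so all the other walls do. By
(\ref{carry}), every gap in layer $j$ therefore lies in $Z_j$. Counting
the carries received by walls, (d) gives
$$\sum_{{\rm gaps}\ d}\omega(d)=\sum_p\mu(p)\,\omega(c(p)).$$
Each side is a sum of $NM<B$ values of $\omega$. All elements of
$Z_0\cup Z_1$ are multiples of $\ell$, and
$h/2^{d-1}\leq\omega(d)<2h/2^{d-1}$. So
$\omega(d)>2^{\ell-1}\omega(d')>B\omega(d')$ whenever $d<d'$. If some
$\omega(d)$ occurred a different number of times on the two sides, then
for the least such $d$ the smaller terms could not make up the
difference. Thus the gaps are precisely the numbers $c(p)$, each
occurring $\mu(p)$ times. In particular, the gaps of layer $j$ lie in
$C_j$.

\medskip\noindent{\em The gaps spell a good array.}
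Two distinct elements of $Z_j$ differ by less than $7w$ or by more than
$11w$, whereas every gap lies between $8w$ and $10w$. If a wall had two
children, it would have two neighbouring ones, and their gap would be
such a difference. So each wall has at most one child, and
$B_1\geq\cdots\geq B_N=M+1$. These numbers sum to $N(M+1)$, so they are
all equal, and wall $i$ of layer $j$ is the parent of wall $i$ of layer
$j+1$.

Take two neighbouring walls of layer $j$, where $1\leq j<N$. Let their
gap be $c(s,t)$, let the gap between their children be $c(u,v)$, and let
$d,d'\in Z_j$ be the distances from the left and right walls to their
children. Then
$$d+c(u,v)=c(s,t)+d'.$$
Here $d<c(s,t)<10w$ and $|d-d'|<2w$, so $d$ and $d'$ lie both in $C_j$ or
both in $A_j$. In the first case, $g(v)-g(u)$ is a sum of three
differences of values of $g$ on $\Sigma_j$. This contradicts
(\ref{indep}), as $u$ and $v$ are distinct symbols of $\Sigma_{j+1}$. So
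$d=a(s',u')$ and $d'=a(t',v')$ for two allowed vertical pairs, and
$$g(s)+g(t')+g(u')+g(v)=g(s')+g(t)+g(u)+g(v').$$
By (\ref{indep}), $\{s,t'\}=\{s',t\}$ and $\{u',v\}=\{u,v'\}$ as
multisets. Since $s\neq t$ and $u\neq v$, we get $s'=s$, $t'=t$, $u'=u$
and $v'=v$.

Each code names a symbol for the wall at either end. We have just shown
that a gap and a distance from parent to child name the same symbol for
any wall at which they meet. Every wall has a neighbour, and has a parent
or a child, so all codes meeting at a wall name one symbol. These symbols
form a valid $N$ by $M+1$ array, with row $j$ over $\Sigma_j$ and with
pair counts $\mu$. This array is good, so $x\in L$.
\qed

\medskip
We turn to some consequences and variations. Since NP${}\neq{}$NEXP by
the nondeterministic time hierarchy theorem, the inventory form with four
labels is unconditionally outside NP. The bound on the side of the board
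also lets us locate the list form, by the translation argument which Book
\cite{book} used for tally languages.

\begin{theorem}
Fix $k\geq4$. {\sc Tetravex} in list form with $k$ labels is in P iff
E${}={}$NE. It is NP-complete iff P${}={}$NP.
\end{theorem}
\proof
Suppose the list form is in P. To decide a language in NE, we apply the
reduction of Theorem \ref{main}, write out the $2^{O(|x|)}$ tiles and
solve the puzzle. So E${}={}$NE. Conversely, if E${}={}$NE then the
inventory form with $k$ labels is in E. An inventory has $O(\log n)$
bits, so we can decide a list in time polynomial in $n$ by first counting
its tiles.

Sorting the tiles reduces the list form to the language of solvable
sorted lists. This has at most $(n^2+1)^{k^4}$ members with $n^2$ tiles,
so it is sparse. Mahaney \cite{mah} proved that a sparse language can be
NP-hard under many-one reductions only if P${}={}$NP. On the other hand,
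if P${}={}$NP then every nontrivial language in NP is NP-complete.
\qed

\medskip
With fewer labels, the areas of triangles still let us pose hard
questions in number theory.

\begin{theorem}
{\sc Tetravex} in inventory form is NP-hard with three labels. With two
labels, it is NP-hard under randomized reductions which never err and
run in expected polynomial time.
\end{theorem}
\proof
Both reductions use the tiles
$$\underbrace{\tile{0}{0}{0}{0}}_{\rm blank}\qquad
\underbrace{\tile{1}{1}{1}{1}}_{\rm full}\qquad
\underbrace{\tile{0}{0}{1}{1}}_{\rm diagonal}$$
and make the total up to $n^2$ with blank tiles. In both, a row has at
most one diagonal tile, and the full tiles of such a row are exactly
those to its left. If there are $z$ of these, the bottom of the row reads
$1^{z+1}0\cdots0$. If the next row also has a diagonal tile, it therefore
has $z+1$ full tiles.

For three labels, we use the problem of deciding, given positive integers
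$a,b,c$, whether $u^2\equiv a \pmod b$ for some $0\leq u\leq c$. Manders
and Adleman \cite{ma} proved this NP-complete. We may assume $b\geq2$ and
$c\leq b$. Put $n=9b$ and $K=3c$, and let $A$ be the least integer with
$A\geq K^2$ and $A\equiv 9a\pmod n$. We take $2K$ diagonal tiles,
$K^2-K+A$ full tiles, and
$$n+2K \mbox{ copies of }\ \tile{1}{2}{0}{2}\qquad\mbox{and}\qquad
2n-2K \mbox{ copies of }\ \tile{0}{2}{0}{2}$$
In any tiling, these last tiles form three complete rows. The label 1
occurs $n$ more times at the top of a tile than at the bottom, so the top
edge of the board is all 1 and the bottom edge is all 0. Hence the $y$
rows above the first of the three rows are full, and the rows below the
third are blank. As $2K<n$, each of the two regions in between consists
of blank rows followed by a triangle, possibly empty. The sides of the
triangles are $K+u$ and $K-u$ for some $|u|\leq K$. The number of full
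tiles is then
$$ny+\binom{K+u}{2}+\binom{K-u}{2}=ny+u^2+K^2-K ,$$
so $A=ny+u^2$. Thus $u^2\equiv 9a\pmod{9b}$, which implies that 3 divides
$u$ and that $|u|/3$ is a solution. Conversely, let $u$ be three times a
solution, and put $y=(A-u^2)/n$. Then $0\leq y\leq b$, so
$y+2K+3\leq n$ and the arrangement just described fits on the board.

For two labels, suppose we are given positive integers $A,V,U$ with
$\sqrt A\leq V\leq U$, and are asked whether $A$ has a divisor in
$[V,U]$. Put $D=\lfloor U+A/U\rfloor$ and $n=D+1$. We take $D$ diagonal
tiles, $\binom D2-A$ full tiles, and
$$D-V \mbox{ copies of the {\em eraser} }\ \tile{1}{0}{0}{0}$$
(If a count is negative, we output a fixed unsolvable puzzle.) In any
tiling, exactly one row has no diagonal tile. If that row were full, it
would have to be the last, and the rows above it would hold at least
$\binom D2$ full tiles, which is too many. So it consists of blanks and
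erasers. Let $p$ rows lie above it, and let the first row of the board
have $z$ full tiles. The number of full tiles is
$$pz+\binom p2+\binom{D-p}{2}=\binom D2-pv,\qquad\mbox{where } v=D-p-z .$$
So $pv=A$. The exceptional row needs $z+p=D-v$ erasers, so $v\geq V$.
Also $v+A/v\leq D\leq U+A/U$, and $v+A/v$ increases for $v\geq\sqrt A$,
so $v\leq U$. Conversely, given a divisor $v\in[V,U]$, put $p=A/v$ and
$z=D-p-v\geq0$, and use this arrangement. The $v-V$ spare erasers go in
the first row, which has $p+v$ places after its diagonal tile.

The hardness of this divisor problem is known; Arora and Barak \cite{ab}
credit it to Alon and Kilian. For completeness we give a randomized
reduction. Take a subset sum instance with nonnegative weights
$a_1,\ldots,a_r$ and target $t$. By adding zero weights, we may ask for a
subset of a prescribed size $f>r/2$. Let $W=1+r+t+\sum_i a_i$, let $Q$ be
a sufficiently large constant multiple of $4W^2$, and put
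$y_i=Q^{10}+a_iQ^9$. The interval $[y,y+y^{3/4}]$ contains
$(1+o(1))y^{3/4}/\log y$ primes \cite{hux}. So, by sampling and testing
primality \cite{aks}, we find distinct primes
$p_i\in[y_i,y_i+y_i^{3/4}]$ in expected polynomial time. Then
$p_i=Q^{10}(1+(a_i+\theta_i)/Q)$ with $0\leq\theta_i\leq 1/Q$. For any
set $I$ of indices,
$$\prod_{i\in I}p_i=Q^{10|I|}
\Big(1+\frac{\theta+\sum_{i\in I}a_i}{Q}\Big)
\qquad\mbox{with}\quad 0\leq\theta\leq\frac{r+W^2}{Q}\leq\frac12 .$$
Put $A=p_1\cdots p_r$, $V=Q^{10f}(1+t/Q)$ and $U=V+Q^{10f-1}/2$. Then
$A<2Q^{10r}\leq V^2$, and the product over $I$ lies in $[V,U]$ iff
$|I|=f$ and $\sum_{i\in I}a_i=t$.
\qed

\medskip
With one label every puzzle is solvable, so two labels is the fewest for
which any hardness result can hold. We do not know whether the reduction
for two labels can be made deterministic, or whether Theorem \ref{main}
holds with two or three labels.

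\end{document}
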